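# Complex-Valued Networks with Non-Polynomial Activations Have Spurious Local Minima up to Width $n-2\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that shallow complex networks with quadratic activation have no spurious local minima once the width reaches the input dimension, and conjectured an extension to other analytic activations and to deeper networks. We show that for every non-polynomial analytic activation and every depth, some dataset of $n$ points in the plane has a spurious local minimum whenever the first hidden layer has width $2\le k\le n-2\sqrt n$. The order $\sqrt n$ is optimal: with the activation $1/(1+z)$, shallow networks of width at least $n-\sqrt n/2$ have no spurious local minima. For shallow networks we also show that the critical width is $n-(1+o(1))\log_2 n$ for the exponential, and exactly $n-1$ for *tanh* and *sigmoid*.

## 1 Introduction

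A local minimum of a real network can disappear when the weights become complex, because multiplying a perturbation by $\sqrt{-1}$ reverses the sign of its square. Liu [1] showed that this removes all spurious local minima from shallow quadratic networks of width $k\ge d$, where $d$ is the input dimension. The number of samples $n$ plays no role. Citing the minimum modulus principle, Liu conjectured that the conclusion extends to deeper networks and to other analytic activations.

We determine how far such an extension can go:

> *With any non-polynomial analytic activation, at any depth, a complex network needs more than $n-2\sqrt n$ first-layer neurons to exclude spurious local minima on all datasets. The order $\sqrt n$ cannot be improved.*

Two features of the lower bound deserve mention.

- The inputs and the offending weights are real. For real activations we obtain spurious minima of the real network that remain local minima among complex weights.
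- Only the first hidden layer matters. Widening later layers or adding biases does not help.

For shallow networks with meromorphic activations, width $n$ suffices (Lemma 8(a)). The question is therefore how many neurons can be saved, and the answer depends on the activation.

| Activation | Width from which a shallow network has no spurious local minimum on any $n$ samples |
|---|---|
| any non-polynomial | more than $n-2\sqrt n$ |
| $1/(1+z)$ | $n-\Theta(\sqrt n)$ |
| $\exp$ | $n-\log_2 n+O(\log\log n)$ |
| *tanh*, *sigmoid* | exactly $n-1$ (for $n\ge4$) |

These are worst-case statements, as is Liu's theorem. We make no claim about random data.

### 1.1 Related Work

Earlier results on complex weights are mostly positive. Baldi and Lu [2] treated linear autoencoders. Andoni et al. [3] showed that, under suitable conditions, random complex perturbations escape local minima when the target is a polynomial. Nitta [4] showed that most minima created by the neuron duplication of Fukumizu and Amari [5] become saddle points over $\mathbb C$. Gracyk [6] recently studied complex landscapes with non-holomorphic activations. We know of no published lower bound on the width that a holomorphic non-polynomial network needs to exclude spurious local minima.

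Over $\mathbb R$, Yun et al. [7] gave examples with two neurons, and Ding et al. [8] gave examples at arbitrary width and depth. Li et al. [9] found strict spurious minima at width $n-1$ for specially chosen activations. Venturi et al. [10] showed that polynomial and non-polynomial activations differ in the existence of spurious valleys. The closest construction to ours is [8], from which we take the idea of choosing the weights first and the labels afterwards. That construction relies on the sign of a second-order term, which gives no protection against complex perturbations. We control the modulus of the corresponding term instead.

Our tests (S) and (N) below are elementary relatives of the criteria for integral dependence of Lejeune-Jalabert and Teissier [11]. The degenerations in Lemma 7 and Appendix E follow the style of polyhedral methods for polynomial systems [12].

## 2 Preliminaries

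### 2.1 Notations

We write $\mathrm i=\sqrt{-1}$. Products and powers of vectors are entrywise, $a^Tb$ involves no conjugation, and $\|\cdot\|$ is the Euclidean norm. In local estimates, $c$ and $C$ are positive constants that do not depend on the perturbation.

### 2.2 Complex functions

An *arc* is a holomorphic map defined near $0\in\mathbb C$. We write $\operatorname{ord}$ for the order of vanishing at $0$, taking the minimum over the entries of a vector. A map is a *submersion* at a point if its Jacobian there has independent rows. We use three classical facts.

**(F1)** If fewer than $N$ holomorphic functions vanish at a point of $\mathbb C^N$, they vanish on a nonconstant arc through it.

**(F2)** If holomorphic maps converge locally uniformly to a map that is a submersion at one of its zeros $z$, then they eventually have zeros converging to $z$.

**(F3)** (Kronecker.) If $\xi_1,\dots,\xi_N\in\mathbb R$ are linearly independent over $\mathbb Q$, then the curve $\tau\mapsto(\exp(\mathrm i\tau\xi_i))_i$ meets any given nonempty open subset of the unit torus during every sufficiently long real interval.

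### 2.3 The loss near a point

Let $F(\theta)\in\mathbb C^n$ be the vector of network outputs, holomorphic in the weights $\theta$, and let $\mathcal L=\frac1{2n}\|F-y\|^2$. Given $\theta_0$, put
$$\Delta=F(\theta)-F(\theta_0),\qquad r=\overline{F(\theta_0)-y}.$$
Then
$$2n\big(\mathcal L(\theta)-\mathcal L(\theta_0)\big)=2\operatorname{Re}(r^T\Delta)+\|\Delta\|^2.\tag{1}$$
This gives a sufficient and a necessary condition.

**(S)** If $\rho\in\mathbb C^n$ satisfies $|\rho^T\Delta|\le C\|\Delta\|^2$ near $\theta_0$, then $\theta_0$ is a local minimum for the labels $y=F(\theta_0)-\bar\rho/(2C)$.

**(N)** If $\theta_0$ is a local minimum, then $\operatorname{ord}(r^T\Delta)\ge2\operatorname{ord}\Delta$ on every arc through $\theta_0$. Otherwise the first term of (1) dominates, and it is negative for a suitable argument of the arc parameter.

## 3 Main Results

**Definition 1.** Let $\psi$ be holomorphic on a connected open set $\Omega\ni0$. For meromorphic $\psi$, let $\Omega$ be the complement of its poles. A dataset consists of $n$ pairs $(x_i,y_i)\in\mathbb C^d\times\mathbb C$ with distinct inputs. The network with $L$ hidden layers and its loss are
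$$f_\theta(x)=v^T\psi\big(W_L\cdots\psi(W_1x)\big),\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n|f_\theta(x_i)-y_i|^2 .$$
The weights range over all complex values for which the pre-activations lie in $\Omega$. The *width* $k$ is the number of rows of $W_1$. A local minimum is *spurious* if some other weights have smaller loss.

**Theorem 2.** *Suppose $\psi$ is not a polynomial. Let $d\ge2$, $L\ge1$, $k\ge2$ and $n\ge k+2\sqrt k$, and let the later layers have any widths. Then there is a dataset with inputs in $\mathbb R^d$ whose loss has a spurious local minimum at a point $\theta_0$ with real weights.*

*If $\psi$ has real Taylor coefficients at $0$, then the labels are real and $\theta_0$ is also a spurious local minimum of the real network. Both statements remain true with trainable biases.*

*Proof.* See Appendix B.

The hypothesis holds whenever $2\le k\le n-2\sqrt n$. Taking $d=2$ refutes the conjecture of [1] for every non-polynomial activation, at every depth and every width $k\ge d$. The next theorem shows that the term $2\sqrt n$ is optimal within a factor of four.

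**Theorem 3.** *Let $\psi(z)=1/(1+z)$ and $L=1$. If $k\ge n-\frac12\sqrt n$, then no dataset, in any dimension, has a spurious local minimum.*

*Proof.* See Appendix C.

More familiar activations need still more neurons. The following examples use complex inputs.

**Theorem 4.** *Let $\psi=\exp$, $L=1$ and $n\ge2$. If $2\le k<n-\log_2n$, then some dataset with $d=1$ has a spurious local minimum. If $k\ge n-\log_2n+\log_2\log_2n$, then no dataset, in any dimension, has one.*

*Proof.* See Appendix D.

**Theorem 5.** *Let $\psi$ be tanh or sigmoid, $L=1$ and $k\ge2$. Some dataset of size $n$ has a spurious local minimum if and only if $k\le n-2$. In that case one can take $d=1$.*

*Proof.* See Appendix E.

In all our examples the entries of $v$ are nonzero, as [1] requires. They also trap gradient flow. Every local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow [13], so from an open set of complex initializations the loss never falls below the spurious value.

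## 4 A Local Minimum That Complex-Valued Weights Do Not Remove

The smallest case of Theorem 2 can be checked by hand.

**Lemma 6.** *Let $\psi=\tanh$, and let $a$ be the real number with $\tanh a=\frac12$. Take*
$$X=\begin{bmatrix}1&1&1&1&1\\-2&-1&0&1&2\end{bmatrix},\quad Y=\begin{bmatrix}\frac12&3&-2&3&\frac12\end{bmatrix},\quad W=\begin{bmatrix}a&0\\a&0\end{bmatrix},\quad v=\begin{bmatrix}1\\1\end{bmatrix}.$$
*Then $(W,v)$ is a spurious local minimum over $\mathbb C$.*

*Proof.* All outputs equal $1$, so $2r=(1,-4,6,-4,1)$. Write the perturbed rows as $(a_j,t_j)$ and put $\tau=\max_j|t_j|$. The output at $(1,u)$ is $\sum_bM_bu^b$, where $M_b=\sum_jv_j\psi^{(b)}(a_j)t_j^b/b!$. We have
$$2r^T\Delta=24M_4+O(\tau^6).$$
Projecting on the orthogonal vectors $u$ and $u^2-2$ gives
$$\|\Delta\|^2\ge10\,|M_1+O(\tau^3)|^2+14\,|M_2+O(\tau^4)|^2.$$

Suppose that points of smaller loss converge to $(W,v)$. By (1) they have $\tau\neq0$ and $\|\Delta\|=O(\tau^2)$. Hence $M_1=O(\tau^2)$, and so $t_1+t_2=o(\tau)$. Since $\psi''(a)=-\frac34$ and $\psi^{(4)}(a)=\frac{15}4$, the right side of (1) is at least $(\frac{63}8-\frac{15}2-o(1))\tau^4>0$. This is a contradiction.

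The weights $v=(2,0)$ give the same outputs whatever the second row is. Take that row to be $(a,t)$ with $t$ small, real and nonzero. The derivative of $2r^TF$ in $v_2$ is then $\frac{15}4t^4+O(t^6)\ne0$, so a smaller loss is attainable. ∎

In general we place the inputs on $s$ parallel lines and start from a network that is constant on each line. Let $t\in\mathbb C^k$ collect the first-layer weights in the direction of the lines. With at most $q+1$ samples per line, and $k+s$ in total, we force $\|\Delta\|\ge c\|t\|^q$. Another $q$ samples on one line support a finite difference of order $2q$, which is $O(\|t\|^{2q})$, so (S) applies. The construction needs $sq\ge k$ and uses $k+s+q$ samples. Balancing $s$ and $q$ gives $k+\lceil2\sqrt k\rceil$.

## Appendix A. Supporting Lemmas

The first lemma says that generic output weights prevent accidental cancellation, even though the same weights appear in every degree.

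**Lemma 7.** *Let $J$ be a nonempty finite set. For finitely many distinct positive integers $b$, let $C_b$ be a complex matrix with independent rows and columns indexed by $J$. For all $v\in\mathbb C^J$ outside an algebraic hypersurface, the map*
$$P_v(t)=\big(C_b(v\,t^b)\big)_b$$
*is a submersion at each of its zeros in $(\mathbb C\setminus0)^J$. If such a zero exists, the total number of rows is less than $|J|$.*

*Proof.* The last claim follows from the first, because by homogeneity a zero $t$ lies in the kernel of the Jacobian at $t$.

The set of $v$ for which the first claim fails is constructible, by Chevalley's theorem. Suppose it lies in no hypersurface. Then it contains $\{Q\neq0\}$ for some nonzero polynomial $Q$. This is a first-order statement, so it remains true over every algebraically closed extension of $\mathbb C$.

Take the field of Hahn series in $\varepsilon$ with real exponents, whose valuation is the least exponent. Put $v_j=\varepsilon^{\lambda_j}$, with the $\lambda_j$ linearly independent over $\mathbb Q$. Then $Q(v)\ne0$, so there is a zero $t$ with nonzero entries at which the Jacobian rows are dependent.

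Let $\sigma_j$ be the valuation of $t_j$. For each $b$, partition $J$ into *$b$-classes* according to the valuation $\lambda_j+b\sigma_j$ of $v_jt_j^b$. Let $E_b\subset\mathbb C^J$ consist of the vectors that sum to zero on each $b$-class.

We claim that the sum of the spaces $E_b$ is direct. Choose a spanning tree in each $b$-class and label its edges $b$. The signed incidence vectors of these edges form a basis of $E_b$. Suppose the union of all the trees contains a cycle, possibly of length two, with edges $j_pj_{p+1}$ labelled $b_p$. The labels are not all equal. Summing the identities $\sigma_{j_p}-\sigma_{j_{p+1}}=(\lambda_{j_{p+1}}-\lambda_{j_p})/b_p$ gives
$$\sum_p\lambda_{j_p}\Big(\frac1{b_{p-1}}-\frac1{b_p}\Big)=0,$$
a nontrivial rational relation. Hence the union is a forest, which proves the claim.

For each $b$, order $J$ by increasing $\lambda_j+b\sigma_j$ and put $C_b$ in row echelon form. After multiplying column $j$ of the Jacobian by $t_j$, a row $(c_j)$ of $C_b$ gives the Jacobian row $b(c_jv_jt_j^b)_j$. Its entries sum to zero, and its pivot has the least valuation. Divide the row by its pivot and take constant terms. The resulting complex vector has the same pivot position, is supported on one $b$-class, and sums to zero.

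For fixed $b$ these vectors are therefore independent elements of $E_b$. By the claim, all of them together are independent. So the Jacobian rows are independent, a contradiction. ∎

In the next two lemmas, $L=1$ and $\psi$ is meromorphic on $\mathbb C$. Put
$$\phi(w)=\big(\psi(w^Tx_i)\big)_{i\le n},\qquad\text{so that}\qquad F=\sum_jv_j\phi(w_j).$$

**Lemma 8.** *Let $\theta_0=(w_j,v_j)_j$ be a spurious local minimum, and let $g=r^T\phi$. Then $g\not\equiv0$ and $g(w_j)=0$ for all $j$.*

*Choose $h\in\mathbb C^d$ such that every $m_j=\operatorname{ord}_t\,g(w_j+th)$ is finite, and write $\phi(w_j+th)=\sum_b\phi_{j,b}t^b$. Then:*

*(a) The rank $s$ of $\phi(w_1),\dots,\phi(w_k)$ is at most $n-k-1$.*

*(b) Every set $S$ of neurons satisfies $|S|\le\dim V_S$, where*
$$V_S=\operatorname{span}\{\phi_{j,b}:j\in S,\ 0\le b\le m_j/2\}.$$

*Proof.* If $g\equiv0$, then $r^T\Delta\equiv0$ and (1) shows that $\theta_0$ is global. Varying $v_j$ gives $g(w_j)=0$. The domain of $g$ is connected, so a general $h$ makes each $m_j$ equal to the finite multiplicity of $g$ at $w_j$. We will use repeatedly that every nearby point with $F=F(\theta_0)$ is also a spurious local minimum, with the same $r$.

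*(a)* Let $B$ index a basis among the $\phi(w_j)$. Replace each $w_j$ by $w_j+t_jh$, and let $(v_j)_{j\in B}$ vary. In these $k+s$ variables, the zero of $\Delta$ at $\theta_0$ is isolated. Indeed, a nearby zero satisfies $g(w_j+t_jh)=0$, so $t=0$, and then $v$ is determined.

Suppose $k+s\ge n$, and pick $i$ with $r_i\neq0$. By (F1), all entries of $\Delta$ other than $\Delta_i$ vanish on some nonconstant arc. On it $0<\operatorname{ord}(r^T\Delta)=\operatorname{ord}\Delta<\infty$, contradicting (N).

*(b)* Suppose $|S|>\dim V_S$. Let $B\subseteq S$ index a basis of $V_0=\operatorname{span}\{\phi(w_j):j\in S\}$, and put $S'=S\setminus B$. Let $\pi$ be a linear projection with kernel $V_0$. Then $r^T\pi=r^T$.

Any small change of $(v_j)_{j\in S'}$ can be compensated by $(v_j)_{j\in B}$ without changing $F$. We may therefore assume that $(v_j)_{j\in S'}$ avoids any prescribed countable family of hypersurfaces. The matrices $C_\alpha$ below depend only on a subset $J$ and positive integers $n_j$, so we may assume that Lemma 7 applies to all the systems that arise.

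Replace $w_j$ by $w_j+t_jh$ for $j\in S'$, and adjust $(v_j)_{j\in B}$ holomorphically to cancel the component in $V_0$. Then
$$\Delta=\sum_{j\in S'}v_j\sum_{b\ge1}\pi\phi_{j,b}\,t_j^b .$$
The sum of the terms with $b\le m_j/2$ takes values in $\pi V_S$, whose dimension is less than $|S'|$. By (F1), this sum vanishes on a nonconstant arc $t(\tau)$ through $0$.

Let $J=\{j:t_j\not\equiv0\}$, and keep the other $t_j$ equal to zero. For $j\in J$ write $t_j=(\xi_j(\tau)\tau)^{n_j}$ with $\xi_j(0)\ne0$, and put $M=\min_Jm_jn_j$. The remaining terms of $\Delta$ have order greater than $M/2$, so $\operatorname{ord}\Delta>M/2$ on this arc. We now modify the arc so that also $\operatorname{ord}(r^T\Delta)=M$.

Treat $\xi$ as a free variable. Then
$$\Delta(\xi,\tau)=\sum_{\alpha\ge1}\tau^\alpha\sum_{j\in J}c_{j,\alpha}v_j\xi_j^\alpha,$$
where $c_{j,\alpha}=\pi\phi_{j,\alpha/n_j}$ if $n_j$ divides $\alpha$, and $c_{j,\alpha}=0$ otherwise. Let $U_\alpha$ be the span of the $c_{j,\alpha'}$ with $\alpha'\le\alpha$, and let $U_0=0$. For $1\le\alpha\le M/2$, extend the quotient map $U_\alpha\to U_\alpha/U_{\alpha-1}$ to a linear map $p_\alpha$ on $\mathbb C^n$. The matrix $C_\alpha=(p_\alpha c_{j,\alpha})_j$ has independent rows. The maps
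$$G_\alpha(\xi,\tau)=\tau^{-\alpha}p_\alpha\Delta(\xi,\tau)$$
are holomorphic, and $G_\alpha(\xi,0)=C_\alpha(v\xi^\alpha)$ vanishes at $\xi(0)$. Also
$$r^T\Delta=\tau^MC_M(v\xi^M)+O(\tau^{M+1}),$$
where the row $C_M=(r^Tc_{j,M})_j$ is nonzero.

There is a point $\xi^*$ with nonzero entries at which all $G_\alpha(\cdot,0)$ vanish and $C_M(v\xi^M)$ does not. Either $\xi(0)$ is such a point, or Lemma 7, applied with the row $C_M$ included, provides one nearby. By Lemma 7 without that row and the implicit function theorem, $\xi^*$ extends to an arc $\xi^*(\tau)$ on which all $G_\alpha$ vanish.

On this new arc, the Taylor coefficients of $\Delta$ of order at most $M/2$ lie in $U_{\lfloor M/2\rfloor}$. The maps $p_\alpha$ are jointly injective on that space, so these coefficients vanish. Thus $\operatorname{ord}\Delta>M/2$ and $\operatorname{ord}(r^T\Delta)=M$, contradicting (N). ∎

**Lemma 9.** *Let $d=1$. Take $w_1,\dots,w_s\in\mathbb C$ and positive integers $q_1,\dots,q_s$ with sum $k$ and $q_1\ge2$. Suppose that*

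- *the vectors $\phi^{(b)}(w_l)$, for $1\le l\le s$ and $0\le b\le q_l$, are linearly independent;*
- *for some $\rho$, the function $g=\rho^T\phi\not\equiv0$ vanishes to order at least $2q_l$ at each $w_l$.*

*Then for suitable labels the network of width $k$ has a spurious local minimum. The same holds for every larger number of samples.*

*Proof.* Put $q_l$ neurons at $w_l$, all with output weight $1$. Perturb those in group $l$ to $(w_l+t_j,v_j)$. Within that group, let $\tau_l=\max|t_j|$ and $p_{l,b}=\sum v_jt_j^b$.

When all $v_j=1$, Newton's identities show that $p_{l,1},\dots,p_{l,q_l}$ vanish together only if $\tau_l=0$. By compactness and homogeneity, $\max_{1\le b\le q_l}|p_{l,b}|\ge c\tau_l^{q_l}$ for all small perturbations. The two hypotheses now give
$$\|\Delta\|\ge c\sum_l\tau_l^{q_l}-C\sum_l\tau_l^{q_l+1},\qquad|\rho^T\Delta|\le C\sum_l\tau_l^{2q_l},$$
so (S) applies.

Merging two neurons of the first group leaves $F$ unchanged and frees one neuron. Move it, with output weight zero, to a point where $g\neq0$. A small change of its output weight then lowers the loss. Finally, both hypotheses survive adding samples with $\rho_i=0$. ∎

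## Appendix B. Proof of Theorem 2

It suffices to treat $d=2$, since the inputs can be padded with zeros.

**Step 1: The inputs.** Let $p=\lceil2\sqrt k\rceil$, $s=\lfloor p/2\rfloor$ and $q=\lceil p/2\rceil$. Since $k\ge2$, we have $s<k$ and $q\le k\le sq$. Choose integers $0\le q_l\le q$, for $1\le l\le s$, with $q_1=q$ and $\sum_lq_l=k$.

Choose small real numbers $a_1,\dots,a_k$ and distinct small real numbers $c_1,\dots,c_s$ such that every square minor of each matrix
$$A_b=\big(\psi^{(b)}(c_la_j)\big)_{l,j},\qquad0\le b\le2q,$$
is nonzero. This is possible because no minor vanishes identically in $(a,c)$. Indeed, $\psi^{(b)}$ has infinitely many nonzero Taylor coefficients. If the first $m$ have exponents $n_1,\dots,n_m$, then by the Cauchy–Binet formula the lowest-degree part of an $m\times m$ minor is a nonzero multiple of $\det(c_l^{n_i})\det(a_j^{n_i})$.

Take the inputs
$$(c_1,u),\quad u=0,\dots,2q,\qquad\text{and}\qquad(c_l,u),\quad u=0,\dots,q_l,\quad 2\le l\le s.$$
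There are $k+s+q\le n$ of them. Put any further inputs on the first line. Let $\rho$ have entry $(-1)^u\binom{2q}u$ at $(c_1,u)$ for $0\le u\le2q$, and zero elsewhere. Then $\rho$ annihilates polynomials in $u$ of degree below $2q$.

**Step 2: The weights.** We claim that for $\nu\in\mathbb R^k$ outside finitely many hypersurfaces, the system
$$\sum_j\nu_j\psi^{(b)}(c_la_j)\,t_j^b=0\qquad(1\le l\le s,\ 1\le b\le q_l)\tag{2}$$
has no nonzero solution $t\in\mathbb C^k$.

Let $s_b$ be the number of equations of degree $b$, so that $\sum_bs_b=k$. Suppose a solution has support $J\neq\emptyset$. On the columns $J$, the equations of degree $b$ have rank $\min(s_b,|J|)$. These ranks sum to at least $|J|$, which Lemma 7 excludes. This proves the claim.

Fix such a $\nu$ for which all $\nu_j$ and all $\sigma_l=\sum_j\nu_j\psi(c_la_j)$ are nonzero. These properties survive rescaling $\nu$. Give $W_1$ the rows $(a_j,0)$.

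If $L=1$, take $v=\nu$. If $L>1$, let every row of $W_2$ be $\nu^T$, let all entries of $W_3,\dots,W_L$ equal a small positive number, and let $v$ be the all-ones vector. In either case, as a function of $\nu$ and the rows $w_j$ of $W_1$, the network is
$$\chi\Big(\sum_j\nu_j\psi(w_j^Tx)\Big)$$
for a nonconstant function $\chi$ holomorphic near $0$. The zeros of $\chi'$ are isolated, so after scaling $\nu$ down we have $\chi'(\sigma_l)\ne0$ for every $l$. Set any biases to zero. This defines $\theta_0$, and $f_{\theta_0}$ is constant on each line.

**Step 3: $\theta_0$ is a local minimum.** Now perturb all weights. Let $t\in\mathbb C^k$ be the second column of $W_1$, and let $\zeta$ collect all other parameters, including any biases. The output at $(c_l,u)$ depends on $u$ and $t$ only through $ut$. Hence
$$f_\theta(c_l,u)=\sum_{b\ge0}M_{l,b}(t,\zeta)\,u^b,\tag{3}$$
where $M_{l,b}$ is homogeneous of degree $b$ in $t$, with coefficients holomorphic in $\zeta$. By the choice of $\rho$,
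$$|\rho^T\Delta|\le C\|t\|^{2q}.\tag{4}$$

At the base value $\zeta_0$, the equations $M_{l,b}=0$ for $1\le b\le q_l$ say that $f_\theta(c_l,u)-f_\theta(c_l,0)=O(u^{q_l+1})$. Since $\chi'(\sigma_l)\neq0$, these equations, over all $l$, are equivalent to (2). They therefore force $t=0$. By compactness of the unit sphere, for every $\zeta$ near $\zeta_0$ and every $t$ there is a pair $(l,b)$ with $1\le b\le q_l$ and
$$|M_{l,b}(t,\zeta)|\ge c\|t\|^b.$$

On the other hand, for $u=1,\dots,q_l$ the quantity $f_\theta(c_l,u)-f_\theta(c_l,0)$ is a difference of two entries of $\Delta$. Inverting the Vandermonde matrix $(u^b)_{1\le u,b\le q_l}$ in (3) gives
$$|M_{l,b}(t,\zeta)|\le C\|\Delta\|+C\|t\|^{q_l+1}.$$
For small $t$ the last term is at most $\frac c2\|t\|^b$. Thus $\|t\|^q\le\|t\|^b\le C\|\Delta\|$. With (4), this gives $|\rho^T\Delta|\le C\|\Delta\|^2$ on a full complex neighborhood of $\theta_0$. Choose the labels by (S).

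**Step 4: $\theta_0$ is not global.** The first $s$ columns of $A_0$ are independent. So we can replace $\nu$ by a vector supported on its first $s$ entries without changing any $\sigma_l$. Now $\nu_k=0$, and we may change row $k$ of $W_1$ to $(a_k,\tau)$, with $\tau$ small, real and nonzero. All outputs stay the same. At the new point,
$$\frac{\partial(\rho^TF)}{\partial\nu_k}=\chi'(\sigma_1)\Big(\psi^{(2q)}(c_1a_k)\,\tau^{2q}+O(\tau^{2q+1})\Big)\neq0.$$
By (1), a small change of $\nu_k$ lowers the loss. If $\psi$ has real Taylor coefficients, the labels are real and all these changes can be taken real. ∎

## Appendix C. Proof of Theorem 3

Suppose there is a spurious local minimum $\theta_0$, and put $e=n-k$. We show that $n<4e^2$. Since $\phi$ never vanishes, Lemma 8(a) gives $e\ge2$, so the theorem follows.

By padding, assume $d\ge2$. Put $\ell_i(w)=1+w^Tx_i$, so that $g=\sum_ir_i/\ell_i$. We also regard the $\ell_i$ as pairwise non-proportional linear forms on $\mathbb C^{d+1}$. For each $b\ge1$, the $(-b)$th powers of pairwise non-proportional nonzero forms are linearly independent, because their poles differ.

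**Step 1: Most neurons can slide along a hypersurface.** Let $Z$ be an irreducible component through $\theta_0$ of the algebraic set $\{F=F(\theta_0)\}$. Then $\dim Z\ge k(d+1)-n=kd-e$.

Points of $Z$ near $\theta_0$ are spurious local minima and are Zariski dense in $Z$. Hence $g(w_j)=0$ on $Z$, and $Z\subseteq\prod_j(H_j\times\mathbb C)$ for some irreducible components $H_j$ of $\{g=0\}$. Each factor has dimension $d$.

Let $Z_j$ be the closure of the projection of $Z$ to the first $j$ factors, and let $Z_0$ be a point. The increments $\dim Z_j-\dim Z_{j-1}$ are at most $d$ and sum to at least $kd-e$. So for all but at most $e$ indices,
$$Z_j=Z_{j-1}\times H_j\times\mathbb C.\tag{5}$$

Let $s_j$ be the generic rank of $\phi(w_1),\dots,\phi(w_j)$ on $Z$, and put $s=s_k$. Lemma 8(a) gives $1\le s\le e-1$. Let $S$ consist of the indices that satisfy both (5) and $s_j=s_{j-1}$. Then $|S|\ge k-e-s\ge n-3e+1$. If $S$ is empty we are done.

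Replace $\theta_0$ by a nearby general point of $Z$, and let $T=\operatorname{span}_j\phi(w_j)$, which has dimension $s$. For $j\in S$, equation (5) and the equality of ranks imply $\phi(H_j)\subseteq T$. Also, $w_j$ is a general point of $H_j$. So for general $h$, the order $m_j$ in Lemma 8 equals the multiplicity $m(H_j)$ of $g$ along $H_j$. Lemma 8(b) gives
$$n-\dim V_S\le3e-1.\tag{6}$$

Let $\mathcal H=\{H_j:j\in S\}$. Renumber the samples so that the first $s$ coordinates determine a vector of $T$. There are then constants $\gamma_{ia}$ with
$$\frac1{\ell_i}=\sum_{a\le s}\frac{\gamma_{ia}}{\ell_a}\qquad\text{on every }H\in\mathcal H.\tag{7}$$
For $i=n>s$, clearing denominators gives a nonzero form of degree $s$ that vanishes on all these hypersurfaces. Hence $\sum_{H\in\mathcal H}\deg H\le s$.

**Step 2: Some $H\in\mathcal H$ has degree $\delta\ge2$.** Cut its projective closure by a general plane. By Bertini's theorem we obtain an irreducible plane curve $\Gamma$ of degree $\delta\le s$. The $\ell_i$ define $n$ distinct lines in this plane.

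Let $P$ be the set of points of $\Gamma$ on the first $s$ lines. Comparing poles in (7) shows that all $n$ lines meet $\Gamma$ only in $P$. Let $\mu_p$ be the multiplicity of $\Gamma$ at $p$. Bézout's theorem gives
$$\sum_{p\in P}\mu_p\le s\delta,\qquad \mu_p<\delta,\qquad \mu_p+\mu_{p'}\le\delta\quad(p\ne p').$$

At most $s\delta$ lines belong to the tangent cone at some point of $P$. On each of our other lines, the multiplicities $\mu_p$ sum to $\delta$, so the line contains at least two points of $P$. At most one point has $\mu_p>\delta/2$, and at most $|P|\le s\delta$ of these other lines pass through it.

On each remaining line, the sum over ordered pairs of its points in $P$ satisfies
$$\sum_{p\ne p'}\mu_p\mu_{p'}=\delta^2-\sum_p\mu_p^2\ge\delta^2/2.$$
A pair lies on only one line, and the sum over all pairs is at most $(s\delta)^2$. So at most $2s^2$ lines remain. Altogether $n\le2s\delta+2s^2\le4s^2<4e^2$.

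**Step 3: The structure along a hyperplane.** From now on, every $H\in\mathcal H$ is a hyperplane $\{\eta=0\}$. Group the samples into *$H$-classes* according to proportionality of $\ell_i|_H$. By (7) there are at most $s$ classes.

Use $\eta$ as one linear coordinate. In a class $K$ we can write $\ell_i=\kappa_i(\lambda_K-u_i\eta)$, where $\lambda_K$ is a form in the other coordinates and the $u_i$ are distinct. Then
$$\frac1{\ell_i}=\sum_{b\ge0}\frac{u_i^b}{\kappa_i}\,\frac{\eta^b}{\lambda_K^{b+1}}.\tag{8}$$
For $w_j\in H$ we have $\eta(w_j+th)=O(t)$. So the restriction of $\phi_{j,b}$ to $K$ lies in the span of the vectors $(u_i^{b'}/\kappa_i)_{i\in K}$ with $b'\le b$. Consequently:

$(*)$ The neurons $j\in S$ with $H_j=H$ together contribute at most $\lfloor m(H)/2\rfloor+1$ dimensions to the restriction of $V_S$ to any $H$-class.

**Step 4: One hyperplane.** Suppose $\mathcal H=\{H\}$, and let $q=\lfloor m(H)/2\rfloor$. By (8) and the independence of the $\lambda_K^{-b-1}$,
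$$\sum_{i\in K}r_iu_i^b/\kappa_i=0\qquad\text{for every class }K\text{ and every }b<m(H).$$
By Vandermonde's determinant, a class on which $r\neq0$ has at least $2q+1$ elements. By $(*)$, the codimension of $V_S$ is then at least $q$, so (6) gives $q+1\le3e$. Applying $(*)$ to all classes gives $\dim V_S\le s(q+1)\le3e(e-1)$. By (6), $n<3e^2$.

**Step 5: Several hyperplanes.** Suppose $|\mathcal H|\ge2$. We may assume $n>s^2$. Fix one hyperplane of $\mathcal H$. It has a class $K$ with more than $s$ elements, whose forms span a two-dimensional space $\Pi$.

On any $H=\{\eta=0\}\in\mathcal H$, two of these forms are proportional, so $\eta\in\Pi$. Hence $K=\{i:\ell_i\in\Pi\}$ is a class for every $H\in\mathcal H$.

Fix distinct $H,H'\in\mathcal H$. If two samples share both their $H$-class and their $H'$-class, then their forms span $\Pi$, so both lie in $K$. Thus at most $(s-1)^2$ samples lie outside $K$.

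The numerator of $g$ has degree at most $n-1$, so $\sum_{\mathcal H}m(H)<n$. Using $(*)$ and $|\mathcal H|\le s$, we get
$$\dim V_S\le(s-1)^2+\frac n2+s\le s^2+\frac n2.$$
By (6) and $e\ge2$, we conclude that $n\le2(e-1)^2+6e<4e^2$. ∎

## Appendix D. Proof of Theorem 4

**Step 1: Sufficient width.** Suppose there is a spurious local minimum, and put $e=n-k$. Choose $h$ so that the numbers $u_i=h^Tx_i$ are distinct. Then $\phi_{j,b}=u^b\phi(w_j)/b!$. Since $\phi(w_j)$ has no zero entry, Vandermonde's determinant gives $m_j<|\operatorname{supp}r|$.

Scan the neurons in order of decreasing $m_j$, and greedily select a basis $z_1,\dots,z_s$ among the $\phi(w_j)$. Let $q_1\ge\dots\ge q_s$ be the corresponding values of $\lfloor m_j/2\rfloor$. Define
$$V^{(l)}=\operatorname{span}\{u^bz_{l'}:l'\le l,\ 0\le b\le q_{l'}\},$$
and let $c_l$ be its codimension, with $c_0=n$. By the greedy choice, $V^{(s)}$ is the space of Lemma 8(b) for the set of all neurons. Lemma 8 gives $s\le e-1$ and $c_s\le e$.

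The vectors $u^ar$ with $0\le a<q_l$ are independent. They annihilate $V^{(l)}$, because $a+b<2q_{l'}$ for each of its generators. Hence $c_l\ge q_l$, and
$$c_{l-1}\le c_l+q_l+1\le2c_l+1.$$
It follows that $n+1\le2^s(c_s+1)\le2^{e-1}(e+1)$. If $e\le\log_2n-\log_2\log_2n$, the right side is at most $n$, a contradiction.

**Step 2: The multiplicities of the example.** Let $2\le k<n-\log_2n$. The function $N-\lfloor\log_2N\rfloor-1$ increases in steps of $0$ or $1$, so it equals $k$ for some $5\le N\le n$. We verify the hypotheses of Lemma 9 with $N$ samples.

For $1\le l\le\lfloor\log_2N\rfloor+1$, put
$$N_l=\lfloor N/2^{l-1}\rfloor,\qquad m_l=N_l-1,\qquad q_l=\lfloor m_l/2\rfloor,\qquad D_l=N-N_l.$$
Then $q_l+1=N_l-\lfloor N_l/2\rfloor$. Hence $\sum_lq_l=k$, and the integer intervals $[D_l,D_l+q_l]$ partition $[0,N-1]$. Keep only the indices with $q_l\ge1$. Note that $q_1\ge2$, $D_1=0$, and $D_l>0$ for $l\ge2$.

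Let $P_1=1$. For $l\ge2$, put $a_l=\sum_{2\le l'<l}m_{l'}$ and
$$P_l(x)=(x-\mathrm i)^{a_l}(x+\mathrm i)^{D_l-a_l}.$$
Here $a_l\le D_l$, because $\sum_{l\ge2}m_l\le N-1$. The space $\{AP_l:\deg A<m_l\}$ is spanned by the polynomials $(x-\mathrm i)^a(x+\mathrm i)^{N-2-a}$ with $a_l\le a<a_l+m_l$. These ranges are disjoint, so the spaces with $l\ge2$ form a direct sum.

**Step 3: A limiting system.** Fix real numbers $\xi_1,\dots,\xi_N$ that are linearly independent over $\mathbb Q$. Consider the following equations in $(\rho,\delta)\in\mathbb C^{2N}$:
$$\sum_i\rho_i\,\xi_i^bP_l(\xi_i)\exp(D_l\delta_i)=0\qquad(\text{all }l,\ 0\le b<m_l).\tag{9}$$
The vector with entries $\rho_i^0=\prod_{i'\ne i}(\xi_i-\xi_{i'})^{-1}$ annihilates polynomials of degree at most $N-2$. So $(\rho^0,0)$ solves (9).

The system is a submersion there. A dependence among its Jacobian rows gives polynomials $A_l$, with $\deg A_l<m_l$, such that $\sum A_lP_l$ and $\sum D_lA_lP_l$ vanish at every $\xi_i$. Both sums have degree at most $N-2$, so both are zero. By Step 2, the second identity gives $A_l=0$ for $l\ge2$. The first then gives $A_1=0$.

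**Step 4: Realizing the limit.** By (F3), as $T\to\infty$ we can choose real $\tau_l$ with
$$\tau_l/T\to D_l,\qquad\exp(\mathrm i\tau_l\xi_i)\to P_l(\xi_i)/|P_l(\xi_i)|\quad\text{for all }i.$$
Put
$$w_l=\mathrm i\tau_l,\qquad x_i=\xi_i+\frac{\frac12\log(1+\xi_i^2)+\delta_i}{\mathrm iT}.$$
Since $|P_l(\xi_i)|=(1+\xi_i^2)^{D_l/2}$, we have, locally uniformly in $\delta$,
$$x_i^b\exp(w_lx_i)\to\xi_i^bP_l(\xi_i)\exp(D_l\delta_i).$$
By (F2), for large $T$ there are $(\rho,\delta)$, converging to $(\rho^0,0)$, for which $g(w)=\sum_i\rho_i\exp(wx_i)$ vanishes to order at least $m_l\ge2q_l$ at each $w_l$. The $x_i$ are distinct and $\rho\neq0$, so $g\not\equiv0$.

The vectors $\phi^{(b)}(w_l)$ with $b\le q_l$ converge to the values of $x^bP_l$ at the $\xi_i$. These polynomials have distinct degrees below $N$, so the vectors are independent for large $T$. Lemma 9 applies. ∎

## Appendix E. Proof of Theorem 5

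**Step 1: Sufficient width.** Suppose $k\ge n-1$ and there is a spurious local minimum. Lemma 8(a) forces $k=n-1$ and $\phi(w_j)=0$ for all $j$. This is impossible for sigmoid, which has no zeros.

The zeros of tanh are periods, so $\phi(w_j+th)=\tanh(tu)$ with $u_i=h^Tx_i$. Its Taylor coefficients vanish in even degree and are nonzero scalar multiples of $u^b$ in odd degree $b$. Every odd power of $u$ lies in the span of $u,u^3,\dots,u^{2n-1}$, so $m_j\le2n-1$. Lemma 8(b) gives $n-1=k\le n/2$, contradicting $k\ge2$.

**Step 2: Zeros of the derivatives.** For both activations, $\psi'$ is a quadratic polynomial in $\psi$ and is positive on $\mathbb R$. For $b\ge1$, the derivative $\psi^{(b)}$ is therefore a polynomial of degree $b+1$ in $\psi$, and it vanishes at $\pm\infty$. By Rolle's theorem it has exactly $b-1$ real zeros. All are simple, and the largest increases strictly with $b\ge2$.

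For $1\le i<k$, let $\beta_i^0$ be the largest real zero of $\psi^{(2i)}$. Then $\psi^{(b)}(\beta^0_i)\ne0$ for $1\le b<2i$ and for $b=2i+1$. Let $\beta^0_{-1},\beta^0_0,\beta^0_k$ be real numbers at which neither $\psi$ nor any of its derivatives vanishes.

**Step 3: The example.** Index $k+2$ samples by $i=-1,0,\dots,k$. Put $\kappa_{-1}=0$ and $\kappa_i=i^2$ for $i\ge0$. For a large integer $R$ and $\beta$ near $\beta^0$, set
$$x_i=\beta_i+2\pi\mathrm iR^{i+2},\qquad\rho_i=\alpha_iR^{-\kappa_i},\qquad g=\rho^T\phi.$$
Since $2\pi\mathrm i$ is a period of $\psi$,
$$g^{(b)}(1)=(2\pi\mathrm iR^2)^b\sum_i\alpha_iR^{ib-\kappa_i}\big(1+O(1/R)\big)\psi^{(b)}(\beta_i).$$
Divide each equation $g^{(b)}(1)=0$, for $0\le b<2k$, by its prefactor and by the largest power $R^{ib-\kappa_i}$. As $R\to\infty$, the equations converge to
$$\begin{aligned}
\alpha_{-1}\psi(\beta_{-1})+\alpha_0\psi(\beta_0)&=0,\\
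\alpha_{i-1}\psi^{(2i-1)}(\beta_{i-1})+\alpha_i\psi^{(2i-1)}(\beta_i)&=0\qquad(1\le i\le k),\\
\alpha_i\psi^{(2i)}(\beta_i)&=0\qquad(1\le i<k).
\end{aligned}$$

At $\beta^0$ the third line holds. With $\alpha_{-1}=1$, the first two lines determine nonzero $\alpha_0,\dots,\alpha_k$. The Jacobian in $(\beta_1,\dots,\beta_{k-1},\alpha_0,\dots,\alpha_k)$ is triangular, after reordering the equations, with nonzero diagonal. By (F2), for large $R$ there are nearby parameters for which $g$ vanishes to order at least $2k$ at $w=1$. With the same normalization, $g^{(2k)}(1)$ tends to $\alpha_k\psi^{(2k)}(\beta_k^0)\ne0$, so $g\not\equiv0$.

Finally, consider $\det\big(x_i^b\psi^{(b)}(\beta_i)\big)_{0\le b,i\le k}$. By the rearrangement inequality, the diagonal term alone carries the largest power of $R$. Its coefficient has a nonzero limit, because $\psi^{(i)}(\beta^0_i)\ne0$ for $0\le i\le k$. Thus $\phi(1),\dots,\phi^{(k)}(1)$ are independent for large $R$. Lemma 9, with $s=1$ and $q_1=k$, gives a spurious local minimum for every $n\ge k+2$. ∎
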